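# Loss of Structural Properties When Orders Are Truncated by Random Capacities Revealed at Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao, and Pang (2018) prove that optimal orders from suppliers with random capacities are monotone in the state, with sensitivity at most one, provided that each capacity is observed before the next orders are placed. We ask how much of this survives when capacities are observed only at delivery, keeping their backlogging, linear costs, and independent data. With one supplier and a lead time of two periods, both properties still hold. With a lead time of three or more, the optimal order can locally approximate any continuous function. Specifically, for every discount factor in (0,1), every continuous function, and every tolerance, there is an instance with constant demand and i.i.d. capacities in which, on a unit box of states, the optimal order equals a constant plus that function of the change in inventory position, within the tolerance. With two suppliers, a regular lead time of two already suffices. The instances have rare shortfalls, a large backlog cost, and a demand rate that is large relative to the box.

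## 1. Introduction

Many inventory models share a basic comparative static: an extra unit on hand or on order lowers the optimal order, and lowers it by at most one unit. If $q(\sigma)$ is the optimal order in state $\sigma$ and $e_j$ is a unit vector, this reads

$$-\omega\le q(\sigma+\omega e_j)-q(\sigma)\le 0,\qquad \omega>0. \tag{1}$$

Chen et al. (2018, Theorem 5 and inequalities (17)–(18)) establish (1) for two suppliers with arbitrary lead times and independent random capacities. Their model assumes that a capacity becomes known in the period in which the order is placed, so the firm always knows what its pipeline will deliver.

A buyer may instead discover a shortfall only when the shipment arrives. One might expect (1) to survive this change, perhaps with a constant that depends on the lead time. We show that the answer depends on how many orders are unconfirmed at the same time. With at most two, (1) holds. With three, no inequality of this kind holds, in either direction or with any constant.

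The key idea is to make shortfalls rare and backlog expensive. The control problem then reduces to a deterministic convex program in which each possible shortfall contributes a convex function of a few orders. By shaping the capacity distribution, we can prescribe finitely many of these functions independently. Some of them enforce linear recurrences that amplify a change in the state. Two others turn the amplified signals into the desired response.

### 1.1. Related Literature

Two lines of work are relevant: (1) structural results under random capacity, and (2) constructions of irregular optimal policies.

Ciarallo et al. (1994) show that a base-stock policy is optimal for one supplier with random capacity and zero lead time. Zipkin (2008) derives bounds like (1) from $L^\natural$-convexity for lost sales, and Hua et al. (2015) obtain them for uncapacitated dual sourcing. Chen et al. (2018) and Feng and Shanthikumar (2018) uncover the convexity hidden by truncation. Chen and Gao (2019) and Feng et al. (2019) extend it to positively dependent supplies.

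Supply that is realized at delivery appears in the lost-sales models of Bu et al. (2020) and Chen et al. (2022), who study constant-order policies. The model closest to ours is that of Jakšič and Marinč (2016). They consider one supplier that reports shortfalls with a delay, and they analyze it through state-dependent base-stock levels. In our model, Theorem 3 implies that a base-stock level depending only on the outstanding orders is not optimal in general.

Departures from simple policies are known with several random-capacity suppliers (Feng and Shi 2012) and with fixed costs and order capacities (Rossi et al. 2023). Our results are closer in spirit to the indeterminacy theorem of Boldrin and Montrucchio (1986), in which an arbitrary smooth policy is made optimal by choosing a concave return function and a small discount factor. Here the discount factor is given, the costs are linear, and the only function we may choose is a univariate capacity distribution for each supplier.

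### 1.2. Our Contribution

We determine for which lead times (1) is guaranteed when capacities are revealed at delivery. Let $l_R$ and $l_E<l_R$ be the regular and expedited lead times.

| Suppliers | Lead times | Optimal orders |
|---|---|---|
| One or two | $l_R=1$ | Satisfy (1) (Chen et al. 2018) |
| One | $l_R=2$ | Satisfy (1) (Theorem 2) |
| One | $l_R\ge3$ | Locally arbitrary (Theorem 3) |
| Two | $l_R=2$ | Locally arbitrary (Theorem 4) |

"Locally arbitrary" is made precise in Definition 1. The remaining case, two suppliers with $l_R\ge 3$, contains the third row by taking the expedited capacity to be zero. To our knowledge, Theorems 2–4 are new.

Section 2 presents the model and the construction technique. Sections 3 and 4 treat single and dual sourcing, and Section 5 concludes. We write $\wedge$ and $\vee$ for the pointwise minimum and maximum, and $y^+=y\vee0$. Monotonicity is meant in the weak sense.

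## 2. Model and Construction Technique

### 2.1. Model

There is a regular supplier $R$ with lead time $l_R\ge1$ and possibly an expedited supplier $E$ with $0\le l_E<l_R$. Orders are indexed by due date: $q_{i,t}$ is placed in period $t-l_i$ and delivers $q_{i,t}\wedge K_{i,t}$ in period $t$. Each period $t=0,1,\dots$ proceeds as follows.

1. Shipments due from suppliers with positive lead times arrive, and their capacities are observed.
2. The firm places its new orders simultaneously.
3. If $l_E=0$, the expedited shipment arrives and its capacity is observed.
4. Demand $D_t$ is met or backlogged.

The firm pays $c_i\ge0$ per unit delivered, $h^+>0$ per unit held, and $h^->0$ per unit backlogged. It minimizes expected cost with discount factor $\alpha$ over nonanticipative, nonrandomized policies. Demands and capacities are nonnegative and mutually independent, and demands have finite means. Both $K_{i,t}$ and $q_{i,t}$ lie in $[0,\bar K_i]$.

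The state $\sigma$ at step 2 consists of the net inventory $x$ and the outstanding order quantities. Their sum is the *inventory position*. An instance is *stationary* if the horizon is infinite, $\alpha\in(0,1)$, demand is a constant $d$, and each supplier's capacities are i.i.d.

**Definition 1.** Fix the lead times, $\alpha\in(0,1)$, a supplier $i^*$, and a linear function $\theta$ of the state. The order from $i^*$ is *universal in $\theta$* if, for every continuous $\varphi:\mathbb R\to\mathbb R$ and every $\varepsilon>0$, there are a stationary instance, a state $\sigma^0$, and numbers $q^0$ and $\gamma>0$ with the following property. Whenever $\|\Delta\|_\infty\le1$, the vector $\sigma^0+\Delta$ is a state, and every policy whose cost from that state is within $\gamma$ of the optimum begins with an order $q$ from $i^*$ satisfying

$$|q-q^0-\varphi(\theta(\Delta))|\le\varepsilon .$$

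### 2.2. Rare Disruptions

Consider a stationary instance in which $K_{i,t}=\bar K_i$ with probability $1-\rho$. Otherwise a *disruption* occurs, and $K_{i,t}$ is distributed as a random variable $\hat K_i\in[0,\bar K_i)$. Set $h^-=\beta/\rho$ for a constant $\beta>0$.

Let $\mathcal O$ be the set of pairs $(i,t)$ with $t\ge1$, together with $(E,0)$ if $l_E=0$. A *plan* is a vector $\pi=(x,(q_{i,t})_{(i,t)\in\mathcal O})$ with $0\le q_{i,t}\le\bar K_i$. The coordinates with $t\ge l_i$ are decisions, and the others form the initial state. The plan of a policy lists the orders it places as long as it has seen no disruption. The planned net inventory at the end of period $t$ is

$$I_t=x-(t+1)d+\sum_{(k,r)\in\mathcal O,\ r\le t}q_{k,r}.$$

A plan is *safe* if $I_t\ge0$ and $q_{R,r}+q_{i,s}\le\bar K_R$ for all indices.

For $(i,s)\in\mathcal O$, let $s'=s$ if $l_i\ge1$ and $s'=s+1$ if $l_i=0$. This is the first period whose orders can depend on $K_{i,s}$. We say that order $(k,r)$ *reacts* to $(i,s)$ if $r-l_k\ge s'$.

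A *term* is a triple $a=(i,s,t)$ with $(i,s)\in\mathcal O$ and $s\le t<s'+l_R$. Its weight is $w_a=\alpha^t$, and its *level* is

$$z_a(\pi)=I_t-q_{i,s}+\sum_{(k,r)\text{ reacts to }(i,s),\ r\le t}(\bar K_k-q_{k,r}). \tag{2}$$

This is the highest net inventory attainable in period $t$ if order $(i,s)$ delivers nothing. Define

$$G_i(z)=\beta\,\mathbb E(-z-\hat K_i)^+,\qquad \Lambda(\pi)=h^+\sum_{t\ge0}\alpha^tI_t+\sum_{(i,t)\in\mathcal O}\alpha^tc_iq_{i,t},$$

$$\Phi(\pi)=\Lambda(\pi)+\sum_{a=(i,s,t)}w_aG_i(z_a(\pi)).$$

**Lemma 1.** *For initial states in a bounded set, there is a constant $C_0$, independent of $\rho$, such that:*

*(a) every policy with plan $\pi$ costs at least $\Phi(\pi)-C_0\rho$;*

*(b) for every safe plan $\pi$, some policy with that plan costs at most $\Phi(\pi)+C_0\rho$.*

**Proof.** Let $N_t$ count the disruptions among the at most $2(t+1)$ orders due by period $t$. Net inventories and levels in period $t$ are $O(t+1)$. If $N_t=0$, all these orders follow the plan and arrive in full. Hence the expected holding and purchase cost of period $t$ is $h^+I_t^++\sum_ic_iq_{i,t}+O((t+1)^2\rho)$.

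(a) Fix a term $a=(i,s,t)$. The event that $(i,s)$ is the only disruption counted by $N_t$ has probability $\rho+O((t+1)\rho^2)$. On this event, the orders due by $t$ that do not react follow the plan, so the net inventory is at most $z_a+\hat K_i$. For fixed $t$ these events are disjoint and bounded in number. The expected backlog cost of period $t$ is therefore at least the sum of the corresponding $G_i(z_a)$, less $O((t+1)^2\rho)$. Multiply by $\alpha^t$ and sum.

(b) Follow the plan until a disruption is observed, and order full capacity from every supplier thereafter. There is no backlog when $N_t=0$.

If $(i,s)$ is the only disruption, the net inventory is $z+q_{i,s}\wedge\hat K_i$, where $z$ is given by (2). Since $z+q_{i,s}\ge I_t\ge0$, the backlog equals $(-z-\hat K_i)^+$. For $t\ge s'+l_R$ the sum in (2) contains a regular order, so safety gives $z\ge0$ and the backlog vanishes.

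Finally, $N_t\ge2$ has probability $O((t+1)^2\rho^2)$ and contributes $O((t+1)^3\rho)$ to the backlog cost. Multiply by $\alpha^t$ and sum. Q.E.D.

### 2.3. Construction of Prescribed Policies

A *deviation* $\delta$ is a bounded vector with the same coordinates as a plan. Let $\ell_a(\delta)$ be the linear part of $z_a$, which depends only on the lead times. Let $\theta(\delta)$ be $\theta$ applied to the state part of $\delta$. Let $v(\delta)$ be the coordinate of the order placed with $i^*$ in period 0.

Let $n_a\in\{0,\dots,l_R\}$ be the number of summands in (2). Terms with the same supplier $i$ and the same $n_a$ form a *cluster*.

We need two conditions. The first says that constraints on the levels can amplify $\theta$. The second lets us give finitely many terms their own separate portions of the capacity distribution.

**Assumption 1.** *For every integer $n\ge2$, there are finite sets of terms $\mathcal H\subset\mathcal F$ and distinct terms $a^+,a^-\in\mathcal F\setminus\mathcal H$ such that:*

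*(a) if $\ell_a(\delta)=0$ for all $a\in\mathcal H$, then $\ell_{a^\pm}(\delta)=n\theta(\delta)\pm v(\delta)$;*

*(b) every choice of the state part and of $v$ extends, linearly, to a deviation with $\ell_a(\delta)=0$ for all $a\in\mathcal H$ and all $a\notin\mathcal F$.*

**Assumption 2.** *For every finite set of terms $\mathcal F$, there are a deviation $\delta^0$ with $\sup_a|\ell_a(\delta^0)|<\infty$ and, for each cluster $C$, an increasing homeomorphism $g_C$ of $\mathbb R$ such that:*

*(a) the numbers $\mu_a=g_C(\ell_a(\delta^0))$, $a\in C$, satisfy $\sum_aw_a\mu_a\ell_a(\delta)=0$ for every deviation $\delta$ with zero state part;*

*(b) for each $a\in\mathcal F$, the value $\ell_a(\delta^0)$ is at positive distance from the set of values $\ell_b(\delta^0)$ of the other terms in its cluster.*

**Theorem 1 (Construction).** *Under Assumptions 1 and 2, the order from $i^*$ is universal in $\theta$.*

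**Proof.** Let $\bar\theta$ bound $|\theta(\Delta)|$ for $\|\Delta\|_\infty\le1$. We may assume $\varepsilon\le1$. After changing $\varphi$ by at most $\varepsilon/2$ on $[-\bar\theta,\bar\theta]$, we may also assume that it is $(n-1)$-Lipschitz on $\mathbb R$ for some integer $n\ge2$. It then suffices to achieve tolerance $\varepsilon/2$. Take $\mathcal H,\mathcal F,a^\pm$ from Assumption 1, and then $\delta^0$ and $\mu$ from Assumption 2.

*Step 1: A convex program whose solution is $\varphi$.* The maps $y\mapsto ny\pm\varphi(y)$ are increasing bijections with difference quotients in $[1,2n]$. Define convex functions $\psi_\pm$ by $\psi_\pm(0)=0$ and

$$\psi_\pm'(ny\pm\varphi(y))=(-\bar\theta-1)\vee\big(y\wedge(\bar\theta+1)\big).$$

They are Lipschitz and have affine tails. For $|y|\le\bar\theta$, consider $v\mapsto\psi_+(ny+v)+\psi_-(ny-v)$. Its derivative vanishes at $\varphi(y)$ and grows at rate at least $1/n$ within distance one of that point. So it exceeds its minimum by at least $\varepsilon^2/(8n)$ whenever $|v-\varphi(y)|\ge\varepsilon/2$.

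Put $\psi_{a^\pm}=\psi_\pm$, put $\psi_a=M|\cdot|$ for $a\in\mathcal H$, and put $\psi_a=0$ for every other term. By Assumption 1(a), $\ell_{a^\pm}-(n\theta\pm v)$ is a linear combination of the $\ell_a$ with $a\in\mathcal H$. Hence, for large $M$,

$$\Psi(\delta):=\sum_a\psi_a(\ell_a(\delta))\ge\psi_+(n\theta(\delta)+v(\delta))+\psi_-(n\theta(\delta)-v(\delta)).$$

Equality holds for the extension $\delta_\Delta$ of the state part $\Delta$ and the value $v=\varphi(\theta(\Delta))$ given by Assumption 1(b). Thus every $\delta$ with state part $\Delta$, where $\|\Delta\|_\infty\le 1$, satisfies

$$|v(\delta)-\varphi(\theta(\Delta))|\ge\varepsilon/2\ \Longrightarrow\ \Psi(\delta)-\Psi(\delta_\Delta)\ge\varepsilon^2/(8n). \tag{3}$$

Fix $W$ so large that every $\psi_a$ is affine on $(-\infty,1-W]$ and on $[W-1,\infty)$, and $|\ell_a(\delta_\Delta)|\le W$ for all $a$ and all such $\Delta$.

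*Step 2: A reference plan.* Let $\bar q=l_R+2$, $\bar K_E=\bar q+1$, $\bar K_R=2\bar q+1$, and $\beta=\bar q$. Let $d$ be $\bar q$ times the number of suppliers. Let $\bar\pi$ be the plan in which all orders equal $\bar q$ and all $I_t$ equal one. Its levels $\bar z_a=1-\bar q+n_a$ are integers in $[1-\bar q,-1]$.

A decision $q_{k,r}$ has coefficient one in $z_{(i,s,t)}$ if $r\le t$, $(k,r)\ne(i,s)$, and $s'>r-l_k$. Otherwise its coefficient is zero. Since $r\ge l_k$, the last condition already forces $s'\ge1$, so this set of terms simply shifts with $r$. The coefficient of $q_{k,r}$ in $\sum_aw_a\bar z_az_a(\pi)$ is therefore $-\alpha^rA_k$ for a constant $A_k>0$.

Choose $h^+>0$ and $c_k\ge0$ with $c_k+h^+/(1-\alpha)=A_k$. For $\eta>0$, put $\lambda_a=\bar z_a+\eta\mu_a$. By this choice and Assumption 2(a),

$$\Lambda(\pi)+\sum_aw_a\lambda_az_a(\pi)\quad\text{does not depend on the decisions in }\pi. \tag{4}$$

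All series here converge absolutely.

Let $\pi^1=\bar\pi+\eta\delta^0$. A deviation with bounded $\ell_a$ changes the $I_t$ by a bounded amount, as the terms $(R,t,t)$ show. So for small $\eta$, the plan $\pi^1$ meets the order bounds and the safety inequalities with uniform slack. Also for small $\eta$, the points $(z_a(\pi^1),\lambda_a)$ of each cluster lie within $1/3$ of $(\bar z_a,\bar z_a)$, on the graph of an increasing homeomorphism. We can therefore find increasing homeomorphisms $g_i:[-\bar K_i,0]\to[-\beta,0]$ with $g_i(z_a(\pi^1))=\lambda_a$ for every term $a$ of supplier $i$.

By Assumption 2(b), the level of each $a\in\mathcal F$ lies in an open interval $J_a$ containing the level of no other term of the same supplier. Choose these intervals with closures that lie in $(-\bar K_i,0)$ and are disjoint for each supplier.

*Step 3: The capacity distributions.* Multiply $d$, the $\bar K_i$, and $\pi^1$ by a factor $S$. Call the resulting plan $\pi^0$ and its levels $z_a^0$. Property (4) is unaffected. For large $S$, every $\pi^0+\delta_\Delta$ is a safe plan, and $[z_a^0-W,z_a^0+W]\subset SJ_a$ for all $a\in\mathcal F$.

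For small $\kappa>0$, we can alter $z\mapsto g_i(z/S)$ inside the intervals $SJ_a$ so that it stays increasing and equals

$$\lambda_a+\kappa\,\psi_a'(z-z_a^0)/w_a\qquad\text{for }|z-z_a^0|\le W,$$

where $\psi_a'$ is the right derivative. Extend the result $\tilde g_i$ to $\mathbb R$ by constants. Define $\hat K_i$ by $\Pr(\hat K_i\le y)=-\tilde g_i(-y)/\beta$ at continuity points. Then $\hat K_i\in[0,\bar K_i)$ almost surely, and $G_i(z)=\int_0^z\tilde g_i$.

For every term $a$ of supplier $i$ and every real $y$,

$$w_a\big[G_i(z_a^0+y)-G_i(z_a^0)-\lambda_ay\big]\ge\kappa\psi_a(y). \tag{5}$$

For $a\notin\mathcal F$, this is the subgradient inequality. For $a\in\mathcal F$, equality holds on $[-W,W]$, and the inequality extends beyond that interval because the left side is convex and $\psi_a$ has affine tails. In particular, (5) is tight at $y=\ell_a(\delta_\Delta)$ for every $a$.

Summing (5) and using (4), we obtain, for every $\delta$ with state part $\Delta$,

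$$\Phi(\pi^0+\delta)-\Phi(\pi^0+\delta_\Delta)\ge\kappa\,[\Psi(\delta)-\Psi(\delta_\Delta)]. \tag{6}$$

*Step 4: The stochastic problem.* Let $\sigma^0$ be the state in $\pi^0$, and let $q^0$ be the order that $\pi^0$ places with $i^*$ in period 0. Put $\gamma=\kappa\varepsilon^2/(16n)$, and choose $\rho$ with $2C_0\rho<\gamma$. Suppose that a policy with plan $\pi^0+\delta$ is within $\gamma$ of optimal from $\sigma^0+\Delta$. By Lemma 1, the left side of (6) is less than $2\gamma$. Then (3) gives $|v(\delta)-\varphi(\theta(\Delta))|<\varepsilon/2$. Q.E.D.

**Remark 1.** In the constructed instance, the discounted cost incurred after period $T$ tends to zero uniformly over policies and over the box of initial states. For all large $T$, an optimal $T$-period policy, extended arbitrarily, is therefore within $\gamma$ of optimal. So the conclusion also holds for the first optimal order in every sufficiently long finite horizon.

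**Remark 2.** The disruption probability $\rho$ can be made as small as desired, with $h^-=\beta/\rho$ growing accordingly.

## 3. Single Sourcing with Capacities Revealed at Delivery

Suppose that there is one supplier. Write $L=l_R$ and drop the supplier index. If $L=1$, each capacity is known before the next order, as in Chen et al. (2018).

For $L=2$, the state is $(x,p)$, where $p$ is the outstanding order. Chen et al. (2018) replace a truncated decision by a function of the capacity. We apply that device to the state as well, and we match means as in Feng and Shanthikumar (2018).

**Theorem 2.** *Let $L=2$. Suppose that either the horizon is finite and $\alpha\in(0,1]$, or the instance is stationary. Then the smallest optimal order $q_t(x,p)$ in period $t$ satisfies*

$$-(\omega_1+\omega_2)\le q_t(x+\omega_1,p+\omega_2)-q_t(x,p)\le0$$

*for all $\omega_1,\omega_2\ge0$ with $p+\omega_2\le\bar K$.*

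**Proof.** First let the last period be $T$. Let $Y$ and $Z$ denote bounded measurable functions on $[0,\bar K]$. Define $Z_q(k)=q\wedge k$ and $\mathcal Z=\{Z:0\le Z(k)\le k\text{ for all }k\}$. Let

$$B_t(y)=\mathbb E[h^+(y-D_t)^++h^-(D_t-y)^+].$$

Put $U_T=0$ and, with $X=Y(K_{t+1})-D_t$, define

$$H_t(Y,Z)=\mathbb E\big[B_{t+1}(X)+\alpha cZ(K_{t+2})+\alpha U_{t+1}(X+Z)\big],\qquad U_t(Y)=\min_{0\le q\le\bar K}H_t(Y,Z_q).$$

Here $X+Z$ is the function $k\mapsto X+Z(k)$. This is the dynamic program with the costs already committed removed. Charging for an order due after $T$ is harmless, since that order can be zero. Thus $q_t(x,p)$ is the smallest minimizer of $H_t(x+Z_p,Z_q)$ over $q$.

We show by backward induction that:

(i) $U_t$ is convex, and Lipschitz in the supremum norm;

(ii) $U_t(Y)=\inf_f\mathbb Ef(Y(K_{t+1}))$ for some family of convex functions $f$;

(iii) $U_t(Y)+U_t(Y')\ge U_t((Y+\omega)\wedge Y')+U_t(Y\vee(Y'-\omega))$ for all $\omega\ge0$.

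Assume these for $t+1$. Given $Z\in\mathcal Z$, choose $q$ with $\mathbb EZ_q(K_{t+2})=\mathbb EZ(K_{t+2})$. If $f$ is convex with subgradient $\nu$ at $q$, then $q\wedge k$ minimizes $f(y)-\nu y$ over $y\le k$. Hence $\mathbb Ef(Z_q(K_{t+2}))\le\mathbb Ef(Z(K_{t+2}))$. By (ii), it follows that $H_t(Y,Z_q)\le H_t(Y,Z)$, so

$$U_t(Y)=\min_{Z\in\mathcal Z}H_t(Y,Z). \tag{7}$$

The function $H_t$ is jointly convex and Lipschitz, which gives (i). For fixed $Z$, it is the expectation of a convex function of $Y(K_{t+1})$, which gives (ii).

Next we claim that, for $\omega\ge0$,

$$H_t(Y,Z)+H_t(Y',Z')\ge H_t\big((Y+\omega)\wedge Y',(Z-\omega)\vee Z'\big)+H_t\big(Y\vee(Y'-\omega),Z\wedge(Z'+\omega)\big). \tag{8}$$

The purchase costs on the two sides agree, and the $B_{t+1}$ terms satisfy the inequality by convexity. For the remaining terms, fix a realization and put $V=X+Z$, $V'=X'+Z'$, and $\omega'=|\omega+X-X'|$. The two arguments of $U_{t+1}$ on the right are

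- $V'\vee(V-\omega')$ and $(V'+\omega')\wedge V$, if $X'\le X+\omega$;
- $V\vee(V'-\omega')$ and $(V+\omega')\wedge V'$, otherwise.

In both cases (iii) applies, which proves (8). If $Z,Z'\in\mathcal Z$, then $(Z-\omega)\vee Z'$ and $Z\wedge(Z'+\omega)$ also lie in $\mathcal Z$. So (7) and (8) give (iii) for $t$.

Now take $Y=x+Z_p$, $Y'=x+\omega_1+Z_{p+\omega_2}$, and $\bar\omega=\omega_1+\omega_2$, so that $Y\le Y'\le Y+\bar\omega$. Let $q$ and $q'$ be the corresponding smallest optimal orders, and apply (8) to $Z_q$ and $Z_{q'}$. By (7), both pairs on the right side must be optimal.

With $\omega=0$, this shows that $q\wedge q'$ is optimal for $Y'$, so $q'\le q$. With $\omega=\bar\omega$, it shows that $Z_q\wedge(Z_{q'}+\bar\omega)=Z_{q\wedge(q'+\bar\omega)}$ is optimal for $Y$, so $q\le q'+\bar\omega$.

In a stationary instance, let $T\to\infty$. The functions $H_t$ increase to a finite limit and have uniformly bounded Lipschitz constants. Because discounted tail costs vanish uniformly, the limit is the infinite-horizon objective. Both (8) and the inequality $H_t(Y,Z_q)\le H_t(Y,Z)$ pass to the limit, so the same comparison applies. Q.E.D.

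One more period of lead time removes this structure.

**Theorem 3.** *For every $L\ge3$ and every $\alpha\in(0,1)$, the order is universal in the inventory position.*

**Proof.** Describe a deviation by the changes $u_t$ that it makes to $I_t$. Its state part corresponds to $(u_0,\dots,u_{L-1})$, and

$$\theta=u_{L-1},\qquad v=u_L-u_{L-1}.$$

The sum in (2) is empty, so there is a single cluster. Index the term $(R,s,t)$ by $\tau=s-1$ and $j=t-s$. Its weight is $\alpha^{\tau+j+1}$, and

$$\ell_{\tau,j}(u)=u_\tau-u_{\tau+1}+u_{\tau+j+1},\qquad\tau\ge0,\quad 0\le j\le L-1. \tag{9}$$

Assumption 2 is verified in Lemma 2 of the appendix.

For Assumption 1, note that $L\ge3$ lets us determine each $u_r$ with $r>L$ by either of two rules:

- Rule 1 imposes $\ell_{r-2,1}=0$, which means $u_r=u_{r-1}-u_{r-2}$.
- Rule 2 imposes $\ell_{r-3,2}=0$, which means $u_r=u_{r-2}-u_{r-3}$.

Suppose that the last two entries are $(\theta,y)$. Applying Rule 1 once and Rule 2 five times appends

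$$y-\theta,\quad y-\theta,\quad-\theta,\quad0,\quad-y,\quad\theta .$$

A seventh step appends $y+\theta$ under Rule 1, or $-y$ under Rule 2. So a block of seven steps can map $(\theta,y)$ to either $(\theta,y+\theta)$ or $(\theta,-y)$.

Start from $(u_{L-1},u_L)=(\theta,\theta+v)$. After $n-1$ blocks of the first kind, the last entry is $u_{r_+}=n\theta+v$. After one block of the second kind and $2n$ more of the first, it is $u_{r_-}=n\theta-v$.

Let $\mathcal H$ contain the terms used in these rules, and let $a^\pm=(r_\pm,0)$. Since $\ell_{r,0}=u_r$, part (a) holds. Part (b) follows by setting $u_t=0$ for $t>r_-$ and taking $\mathcal F=\{(\tau,j):\tau\le r_-\}$. Theorem 1 now applies. Q.E.D.

Taking $\varphi(y)=Ny$ shows that, with a lead time of three, one extra unit on hand can raise the optimal order by about $N$ units, for any $N$. Taking $\varphi(y)=\sin Ny$ makes the order rise and fall arbitrarily often as inventory grows by one unit. If the same capacities were revealed when the orders were placed, the finite-horizon optimal orders would satisfy (1).

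## 4. Dual Sourcing with Capacities Revealed at Delivery

With two suppliers and $l_R=1$, all capacities are known before the next orders, so the result of Chen et al. (2018) applies. Now let $l_R=2$. The state is again $(x,p)$, where $p$ is the outstanding regular order. Three orders are unconfirmed immediately after step 2 of each period.

**Theorem 4.** *Let $l_R=2$, $l_E\in\{0,1\}$, and $\alpha\in(0,1)$.*

*(a) The expedited order is universal in the inventory position $x+p$.*

*(b) The regular order is universal in the outstanding order $p$.*

**Proof.** Describe a deviation by the changes $(x_\tau,p_\tau)$ in the planned state of each period $\tau$, and put $y_\tau=x_\tau+p_\tau$. The regular order placed in period $\tau$ changes by $p_{\tau+1}$, and the expedited order changes by $x_{\tau+1}-y_\tau$.

By (2), the terms with $s'=\tau+1$ have the following linear parts.

| Disrupted supplier | Period $t$ | Linear part | $n_a$ |
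|---|---|---|---|
| $E$ (only if $l_E=0$) | $\tau$ | $F^0_\tau=x_\tau$ | $0$ |
| $R$ | $\tau+1$ | $F^1_\tau=x_{\tau+1}-p_\tau$ | $1-l_E$ |
| $R$ | $\tau+2$ | $F^2_\tau=x_{\tau+1}-p_\tau+p_{\tau+1}$ | $2-l_E$ |
| $E$ | $\tau+1$ | $F^3_\tau=x_\tau+p_\tau$ | $1-l_E$ |
| $E$ | $\tau+2$ | $F^4_\tau=x_\tau+p_\tau+p_{\tau+1}$ | $2-l_E$ |

Each row is one cluster.

*Assumption 2.* Take $(x_\tau,p_\tau)=(-1/2)^\tau(4,-3)$. Then

$$(F^0_\tau,\dots,F^4_\tau)=(-1/2)^\tau\,(4,\ 1,\ 5/2,\ 1,\ 5/2),$$

so every value is isolated within its cluster. By choosing linear maps $g_C$, we can make $w_a\mu_a=\nu_k(-\alpha/2)^\tau$ for the term $F^k_\tau$, with any positive constants $\nu_k$. Set $\nu_0=1-l_E$, which is zero exactly when the first row is absent.

The coefficients of $x_{\tau+1}$ and $p_{\tau+1}$ in $\sum_aw_a\mu_a\ell_a$ vanish for all $\tau\ge0$ if

$$\nu_1+\nu_2=\tfrac\alpha2(\nu_0+\nu_3+\nu_4),\qquad \nu_2+\nu_4=\tfrac\alpha2(\nu_3+\nu_4-\nu_1-\nu_2).$$

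With $b=\alpha(1+\nu_0)/2<1$, a positive solution is

$$\nu_2=\nu_4=\alpha(1-b)/4,\qquad \nu_1=b-\nu_2,\qquad \nu_3=1-\nu_4 .$$

*Assumption 1.* The constraints $F^1_\tau=F^4_\tau=0$ are equivalent to $(x_{\tau+1},y_{\tau+1})=M_1(x_\tau,y_\tau)$. The constraints $F^2_\tau=F^4_\tau=0$ are equivalent to the same relation with $M_2$. Here

$$M_1(x,y)=(y-x,-x),\qquad M_2(x,y)=(2y-x,y-x).$$

Both maps have determinant one. Since $M_1^3=\mathrm{id}$ and $M_2^2=-\mathrm{id}$, their finite products form a group. This group contains

$$P=M_2^3M_1:(x,y)\mapsto(x+y,y)\qquad\text{and}\qquad P^{-1}M_1:(x,y)\mapsto(y,-x),$$

which are the standard generators of $SL_2(\mathbb Z)$.

For part (a), we have $\theta=y_0$ and $v=x_1-y_0$. Imposing $F^4_0=0$ gives $(x_1,y_1)=(\theta+v,v)$. For part (b), we have $\theta=p_0$ and $v=p_1$. Imposing $F^1_0=0$ gives $(x_1,y_1)=(\theta,\theta+v)$. In both cases, $(x_1,y_1)$ is the image of $(\theta,v)$ under an element of $SL_2(\mathbb Z)$.

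A suitable finite sequence of the two maps therefore reaches $(\theta,n\theta+v)$ in some period $\tau_+$, and then $(-\theta,n\theta-v)$ in a later period $\tau_-$. Let $\mathcal H$ contain the constraints used, and let $a^\pm$ be the terms $F^3_{\tau_\pm}$. Set $x_\tau=p_\tau=0$ for $\tau>\tau_-$, and let $\mathcal F$ contain all terms with $\tau\le\tau_-$. This verifies Assumption 1, and Theorem 1 applies. Q.E.D.

In Theorem 4, the expedited capacity is known before the next orders, just as in Chen et al. (2018). The regular capacity is learned one ordering opportunity later than in their model. That single delay is enough to remove both monotonicity and limited sensitivity for each of the two orders.

## 5. Conclusion

When capacities are revealed at delivery, monotonicity with limited sensitivity is guaranteed exactly for one supplier with a lead time of at most two and for two suppliers with lead times zero and one. In the other cases, constant demand, i.i.d. capacities, and linear costs do not prevent the optimal order from approximating any prescribed continuous response on a box of states.

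The construction is local, and it uses specially shaped capacity distributions. It does not show that monotone policies lose a substantial fraction of the optimal cost, and it does not address long-run average cost. Bounding that loss, and finding conditions on the capacity distribution that restore (1), remain open.

## Appendix A. Verification of Assumption 2 for One Supplier

**Lemma 2.** *For $L\ge3$ and $\alpha\in(0,1)$, the terms (9) satisfy Assumption 2.*

**Proof.** The coefficient of $u_t$ in $\sum_{\tau,j}\alpha^{\tau+j}\mu_{\tau,j}\ell_{\tau,j}(u)$ vanishes exactly when

$$\sum_{j=1}^{L-1}\mu_{t-1-j,j}=\sum_{j=1}^{L-1}\alpha^j\mu_{t-1,j}-\sum_{j=0}^{L-1}\alpha^{j+1}\mu_{t,j}. \tag{E$_t$}$$

For bounded $\mu$, Assumption 2(a) follows from (E$_t$) for all $t\ge L$, by absolute convergence. These equations are shift invariant, so we temporarily allow negative indices. Equation (E$_t$) determines $\mu_{t-L,L-1}$ from multipliers with a larger first index. We will build a solution backward in time.

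An *$m$-tail* consists of a sequence $(u_\tau)_{\tau\ge m}$ and an increasing homeomorphism $g$ of $\mathbb R$ with the three properties below. We write $y_{\tau,j}=\ell_{\tau,j}(u)$, $\mu_{\tau,j}=g(y_{\tau,j})$, and $\mathcal Y=\{0\}\cup\{y_{\tau,j}:\tau\ge m\}$.

(i) The $u_\tau$ are pairwise distinct and tend to zero.

(ii) Equation (E$_t$) holds for all $t\ge m+L$.

(iii) The value $\mu^*$ that (E$_{m+L-1}$) prescribes for $\mu_{m-1,L-1}$ is not in $g(\mathcal Y)$.

By (i), $\mathcal Y$ is compact and countable, and it can accumulate only at zero.

*Step 1: A decaying solution.* Let $P_j(\zeta)=1-\zeta+\zeta^{j+1}$ and

$$\chi(\zeta)=\sum_{j=0}^{L-1}\alpha^jP_j(\zeta)\,P_j\!\left(\frac1{\alpha\zeta}\right).$$

For $\mu_{\tau,j}=P_j(\zeta)\zeta^\tau$, the coefficient of $u_t$ above equals $(\alpha\zeta)^t\chi(\zeta)$. We claim that $\chi$ has a root with $0<|\zeta|<1$.

The polynomial $\zeta^L\chi(\zeta)$ has degree $2L$ and constant term $1/\alpha$. On the circle $|\zeta|=\alpha^{-1/2}$ we have $1/(\alpha\zeta)=\bar\zeta$, so

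$$\chi=\sum_j\alpha^j|P_j|^2\ge1+\alpha^{L-1}|P_{L-1}|^2 .$$

The roots are invariant under $\zeta\mapsto1/(\alpha\zeta)$. Hence exactly $L$ of them, $\zeta_1,\dots,\zeta_L$, lie inside this circle.

Let $\langle\cdot\rangle$ denote the average over the circle. Since $P_{L-1}$ is monic of degree $L$, we have $\langle\log|P_{L-1}|\rangle\ge L\log\alpha^{-1/2}$. Therefore $\langle\log\chi\rangle>\log(1/\alpha)$. Jensen's formula gives

$$\sum_{k=1}^L\log|\zeta_k|=\log(1/\alpha)-\langle\log\chi\rangle<0,$$

which proves the claim. Fix such a root $\zeta$.

*Step 2: Some $m$-tail exists.* Choose $b\in\mathbb C$ so that $\xi\mapsto\operatorname{Re}(b\xi)$ is injective on the countable set

$$\{0\}\cup\{P_j(\zeta)\zeta^\tau:\tau\in\mathbb Z,\ 0\le j<L\}.$$

Put $u_\tau=\operatorname{Re}(b\zeta^\tau)$. Since $P_0=1$, property (i) holds and $u_0\ne0$. Moreover, $y_{\tau,j}=\operatorname{Re}(bP_j(\zeta)\zeta^\tau)$, so $\mu=y$ solves every (E$_t$).

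The set $\mathcal T=\{(\tau,j):y_{\tau,j}=u_0\}$ contains $(0,0)$ and has at most one element for each $j$. The functional $\sum_{(\tau,j)\in\mathcal T}\alpha^{\tau+j}\ell_{\tau,j}$ is positive on the constant sequence one, so it is nonzero. Let $t^*$ be the largest index at which it has a nonzero coefficient, and put $m=t^*-L+1$.

Choose a Lipschitz function $f$ that equals one at $u_0$ and vanishes at zero and at every $y_{\tau,j}\ne u_0$ with $\tau\ge m-1$. For small $|\kappa|$, the map $g_\kappa=\mathrm{id}+\kappa f$ is an increasing homeomorphism. The multipliers $g_\kappa(y_{\tau,j})$ satisfy (E$_t$) for $t>t^*$, which gives (ii). They violate (E$_{t^*}$) when $\kappa\ne0$.

Write $y'=y_{m-1,L-1}$. The prescribed value $\mu^*(\kappa)$ is affine in $\kappa$. It equals $y'$ at $\kappa=0$ and differs from $g_\kappa(y')$ for $\kappa\ne0$. Consequently, for each $y\in\mathcal Y$, the affine functions $\mu^*(\kappa)$ and $g_\kappa(y)$ are not identical: they differ at $\kappa=0$ if $y\ne y'$, and at $\kappa\ne0$ if $y=y'$. So (iii) holds for all but countably many small $\kappa$.

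*Step 3: Every $m$-tail extends to an $(m-1)$-tail whose $L$ new values $y_{m-1,j}$ are distinct and lie outside $\mathcal Y$.* The new values are

$$y_{m-1,j}=u_{m-1}-u_m+u_{m+j},$$

and they are distinct by (i).

By (iii), $g^{-1}(\mu^*)$ lies in a component $J$ of $\mathbb R\setminus\mathcal Y$. Choose $u_{m-1}$ so that $y_{m-1,L-1}\in J$, no new value lies in $\mathcal Y$, and $u_{m-1}$ differs from all later entries. This excludes only countably many points from an open interval. Redefine $g$ inside $J$, keeping it an increasing homeomorphism, so that $g(y_{m-1,L-1})=\mu^*$. Then (i) and (ii) hold for $m-1$.

The point $y_{m-1,L-2}$ is isolated in the enlarged set $\mathcal Y$. We may therefore vary its image $\xi$ over an open interval without changing $g$ on the rest of that set. Because $L\ge3$, this multiplier occurs exactly once in (E$_{m+L-2}$), on the left side. The value prescribed for $\mu_{m-2,L-1}$ is thus a constant minus $\xi$. For all but countably many $\xi$, that value differs from $\xi$ and from the images of all other points of the enlarged $\mathcal Y$. This gives (iii) for $m-1$.

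*Step 4: Conclusion.* Given $\mathcal F$, choose $N$ larger than every first index occurring in it. Apply Step 3 a total of $N$ times, and shift indices so that the resulting tail starts at zero. Let $\delta^0$ be the deviation described by $u$, and let $g_C=g$.

The values $y_{\tau,j}$ and the multipliers are bounded, and (ii) gives Assumption 2(a). Each $y_{\tau,j}$ with $\tau<N$ is nonzero and differs from all the others. Since these values accumulate only at zero, Assumption 2(b) follows. Q.E.D.
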